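\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title[Stopping games without continuity in the opponents' times]{Multi-player stopping games without continuity in the opponents' stopping times}
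\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study stopping games in continuous time in which the payoffs depend on all the stopping times and the players react to one another. Zhou obtained pure $\eps$-Nash equilibria when the probability space is countable, the payoffs are uniformly continuous, and each player stops once. We obtain them on any filtered probability space satisfying the usual conditions, with finitely many stopping rights per player, for uniformly integrable payoffs that are merely measurable in the opponents' times. In her own times, a player's payoff must be right upper semicontinuous, and right lower semicontinuous at ties. The second property must hold uniformly in the later stops, and so must the first if she has several rights. None of these semicontinuity conditions can be omitted. For two players with one right each, right continuity in one's own time is enough. With at least two players and at least three rights in total, bounded right continuous payoffs do not guarantee pure $\eps$-Nash equilibria.
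\end{abstract}

\maketitle

\section{Introduction}

In a Dynkin game \cite{Dynkin}, the first player to stop ends the game for everybody. In continuous time, such games have equilibria in pure stopping times under order and regularity conditions on the payoffs \cite{HZ,HH}. Two-player games with bounded right continuous payoffs have $\eps$-equilibria in randomized stopping times \cite{LS}, while three-player games may have none \cite{LSV}. For multi-player games in discrete time, see \cite{HHM,SST}.

Bayraktar and Zhou \cite{BZ} studied a game that goes on after the first stop, so that the remaining player can react. They treated the two-player zero-sum case on a finite horizon, with a payoff that is uniformly right continuous in expectation in both variables. Zhou proved that the non-zero-sum game has pure $\eps$-Nash equilibria, for two players in \cite{Z2} and for $N$ players in \cite[Theorem 2.6]{Z1}.

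The last result is the closest to ours, and it has three restrictions. The probability space is countable. Every payoff is uniformly continuous in all the time variables, with a deterministic modulus. Finally, each player stops once: as noted in \cite[Remark 2.7]{Z1}, splitting a player with several stops into separate agents need not give an equilibrium of the original game. The introduction of \cite{Z2} expresses the expectation that the two-player result holds in a more general setting, as long as the payoffs are right continuous.

In this paper we lift all three restrictions. In Theorem \ref{t1} the filtration only has to satisfy the usual conditions, and each player holds finitely many stopping rights. The payoffs are measurable and uniformly integrable, and no continuity in the opponents' times is assumed. The conditions concern only the effect of a short delay of one's own stop. Such a delay must gain little, and at a tie it must lose little, uniformly in the later stops. For a player with several rights, the bound on the gain must also be uniform in the later stops. The condition at ties is akin to the assumption in \cite{HHM} that joining another player's stop is no better than letting her stop alone.

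Theorem \ref{t2} shows that none of these conditions on delays can be omitted. The two theorems also determine when right continuity of bounded payoffs is sufficient. It is sufficient for two players with one right each, as expected in \cite{Z2}, even if it holds only in one's own time. It is insufficient for every other allocation of rights among two or more players, and in particular for the three-player game of \cite{Z1}.

The outline of the construction is known. A player stops once stopping is almost as good as the value to which the others can hold her, and a deviator is punished. This scheme is used in \cite{LS,Z2,Z1}, and is related to the argument of Mertens and Neyman for games of perfect information \cite{Mertens}. The proofs in \cite{Z2,Z1} rest on right continuous value processes, which we do not have. We work instead with families of random variables indexed by stopping times, as in \cite{KQ,BZ}, and we use only upper values. The main steps are the construction of one punishment that is nearly optimal at whatever time the deviation occurs, and the treatment of players who want to move immediately after a stop.

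Section 2 describes the game and states the results. Section 3 studies one player against the coalition of the others. The equilibrium is constructed in Section 4, and Section 5 contains the counterexamples.

\section{Setup and the main results}

Fix a filtered probability space $(\Omega,\cF,(\cF_t)_{t\in[0,\infty]},\PP)$ satisfying the usual conditions, with $\cF=\cF_\infty$. We write $\cT$ for the set of $[0,\infty]$-valued stopping times. For $T\in\cT$, put $\E_T=\E[\,\cdot\,|\cF_T]$ and
\[
\cT_T=\{\lambda\in\cT:\lambda\ge T\},\qquad \cT_{T+}=\{\lambda\in\cT_T:\lambda>T\text{ on }\{T<\infty\}\}.
\]
Relations between random variables hold almost surely. We modify stopping times on null sets when a relation between them is needed for every $\omega$.

There are $N\ge2$ players and a set $K$ of $n$ stopping rights, partitioned into nonempty sets $K_1,\dots,K_N$. Player $i$ owns the rights in $K_i$. A play is a vector $t\in[0,\infty]^K$, where $t_k=\infty$ means that right $k$ is never exercised. We write $t=(t^i,t^{-i})$, with $t^i=(t_k)_{k\in K_i}$.

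For a vector $t$ of times, $t|_s$ is obtained by replacing the coordinates greater than $s$ by $\infty$. The vector $t|_{s-}$ is obtained by also replacing those equal to $s$. The first time at which two vectors differ is
\[
d(t,t')=\min\{t_k\wedge t'_k:\ t_k\ne t'_k\},\qquad\min\emptyset=\infty.
\]
Thus, for $s<\infty$, we have $d(t,t')\ge s$ if and only if $t|_{s-}=t'|_{s-}$, and $d(t,t')>s$ if and only if $t|_s=t'|_s$.

\begin{definition}\label{d1}
A (pure) stopping strategy for $L\subset K$ is a map $\alpha:[0,\infty]^{K\setminus L}\times\Omega\to[0,\infty]^L$ such that
\begin{itemize}
\item[(S1)] $(t,\omega)\mapsto\alpha(t,\omega)|_s$ is $\cB\otimes\cF_s$-measurable for every $s$, where $\cB$ is the Borel $\sigma$-field;
\item[(S2)] $d(\alpha(t,\omega),\alpha(t',\omega))>d(t,t')$ whenever $t\ne t'$.
\end{itemize}
For $\theta\in\cT$, let $\T^i_\theta$ be the set of strategies for $K_i$ all of whose coordinates are at least $\theta$.
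\end{definition}

Condition (S2) says that the decisions up to time $s$ depend only on what the others did strictly before $s$. By Lemma \ref{outcome} below, a profile $\alpha=(\alpha^1,\dots,\alpha^N)$ has a unique \emph{outcome} $\tau=\tau[\alpha]\in\cT^K$, characterized by $\tau^i=\alpha^i(\tau^{-i})$ for all $i$.

\begin{remark}
Suppose that each player has one right and that $\Omega$ is countable, with no point of probability zero. Then these are the strategies of \cite[Definition 2.1]{Z1}. A strategy there is a family $(\rho_I)$, where $\rho_I(t_I)$ is the time planned after the opponents in $I$ have stopped at the times $t_I$. It defines $\alpha(t)$ as the time at which the player actually stops against $t$. Conversely, one takes $\rho_\emptyset=\alpha(\infty,\dots,\infty)$, and $\rho_I(t_I)=\alpha(t_I,\infty,\dots,\infty)$ if this exceeds $\max t_I$, with $\rho_I(t_I)=\infty$ otherwise. The joint measurability in (S1) is automatic in that setting, since $\cF_s$ is generated by countably many atoms.
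\end{remark}

Given payoffs $U^i:[0,\infty]^K\times\Omega\to\R$ and a starting time $\theta\in\cT$, player $i$ maximizes
\begin{equation}\label{game}
u^i(\alpha)=\E_\theta\big[U^i(\tau[\alpha])\big],\qquad\alpha\in\T^1_\theta\times\dots\times\T^N_\theta.
\end{equation}

\begin{definition}
A profile $\hat\alpha$ is an $\eps$-Nash equilibrium of \eqref{game} if $u^i(\beta,\hat\alpha^{-i})\le u^i(\hat\alpha)+\eps$ for every $i$ and every $\beta\in\T^i_\theta$.
\end{definition}

Let $e_k$ be the $k$th unit vector. For $k\in K_i$, $h>0$ and a play $t$ with $t_k<\infty$, put
\[
\Delta_k(t,h)=U^i(t+he_k)-U^i(t),\qquad C_k(t)=\{t':\ t'|_{t_k}=t|_{t_k}\}.
\]
The plays in $C_k(t)$ differ from $t$ only in the stops that come after $t_k$.

\begin{assumption}\label{a1}
Each $U^i$ is $\cB\otimes\cF$-measurable, and $\{U^i(\tau):\tau\in\cT^K\}$ is uniformly integrable. For every $\omega$, $i$, $k\in K_i$ and every play $t$ with $t_k<\infty$:
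\begin{itemize}
\item[(a)] $\limsup_{h\downarrow0}\Delta_k(t,h)\le0$;
\item[(b)] if $t_l=t_k$ for some $l\in K\setminus\{k\}$, then $\liminf_{h\downarrow0}\inf_{t'\in C_k(t)}\Delta_k(t',h)\ge0$;
\item[(c)] if $|K_i|\ge2$, then $\limsup_{h\downarrow0}\sup_{t'\in C_k(t)}\Delta_k(t',h)\le0$.
\end{itemize}
\end{assumption}

The payoffs need not be adapted, and they need not have left limits or limits at infinity.

\begin{theorem}\label{t1}
Let Assumption \ref{a1} hold. For every $\theta\in\cT$ and $\eps>0$, the game \eqref{game} has an $\eps$-Nash equilibrium in pure stopping strategies. In its outcome, no two players exercise rights at the same finite time.
\end{theorem}

\begin{corollary}\label{c1}
Let the payoffs be measurable and uniformly integrable as in Assumption \ref{a1}. The conclusion of Theorem \ref{t1} holds in each of the following cases.
\begin{itemize}
\item[(i)] For all $i$ and $k\in K_i$, the payoff $U^i$ is right continuous in $t_k$, uniformly in the other coordinates. The modulus may depend on $\omega$ and $t_k$.
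\item[(ii)] $N=n=2$, and each $U^i$ is right continuous in the time of player $i$.
\end{itemize}
\end{corollary}

Indeed, (i) implies (a)--(c) directly. In case (ii), condition (c) is void and $C_k(t)=\{t\}$ at a tie.

Case (i) contains \cite[Theorem 2.6]{Z1}, whose payoffs are bounded once $U^i(0,\dots,0)$ is subtracted. It also covers payoffs such as $U^i(t)=f_i\big(\sum_{k\in K}\xi^{i,k}_{t_k}\big)$, where $f_i$ is Lipschitz, the $\xi^{i,k}$ are measurable processes with integrable suprema, and those with $k\in K_i$ are right continuous.

\begin{theorem}\label{t2}
Let $\Omega$ be a single point and $\theta=0$.
\begin{itemize}
\item[(i)] Let $N\ge2$ and $n\ge3$, with any allocation of the rights. There are bounded payoffs that are jointly continuous on $[0,\infty)^K$, and separately continuous and jointly right continuous on $[0,\infty]^K$, for which no pure $\eps$-Nash equilibrium exists when $\eps<1/2$.
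\item[(ii)] For each of the conditions (a), (b), (c), there is a game with bounded Borel payoffs that satisfies the other two and has no pure $\eps$-Nash equilibrium when $\eps<1/2$.
\end{itemize}
\end{theorem}

\begin{remark}
As in \cite{Z1}, the equilibria of Theorem \ref{t1} are sustained by threats, and we do not claim that they are subgame perfect. Theorem \ref{t2} makes no claim about randomized strategies.
\end{remark}

\section{Some auxiliary results}

We use two standard facts. An essential supremum is the supremum of a countable subfamily, and it is the limit of an increasing sequence if the family is directed upwards \cite[Proposition VI-1-1]{Neveu}. The projection on $\Omega$ of a $\cB\otimes\cF$-measurable set lies in $\cF$, because $\cF$ is complete \cite[Chapter III]{DM}.

\begin{lemma}\label{outcome}
Choose a strategy for each set of a partition of $K$, and combine them into a map $\alpha:[0,\infty]^K\times\Omega\to[0,\infty]^K$. For each $\omega$, this map has a unique fixed point $\tau(\omega)$, and $\tau\in\cT^K$.
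\end{lemma}

\begin{proof}
The map $\alpha$ satisfies (S1) and (S2), and (S2) gives uniqueness. Put $t^{(0)}=(\infty,\dots,\infty)$ and $s_0=-1$. Let $s_{m+1}$ be the least coordinate of $\alpha(t^{(m)})$ that exceeds $s_m$, or $\infty$ if there is none. Let $t^{(m+1)}=\alpha(t^{(m)})|_{s_{m+1}}$.

If $\alpha(t^{(m)})|_{s_m}=t^{(m)}$, then $d(t^{(m+1)},t^{(m)})\ge s_{m+1}$, so (S2) gives the same identity for $m+1$. The identity therefore holds for all $m$. Each finite $s_m$, $m\ge1$, adds a finite coordinate. Hence $s_{n+1}=\infty$, and $t^{(n+1)}$ is a fixed point.

Since $\alpha(\sigma)|_s=\alpha(\sigma|_s)|_s$, the map $\alpha$ sends $\cT^K$ into itself. By induction, $s_m\in\cT$ and $t^{(m)}\in\cT^K$ for $m\ge1$.
\end{proof}

In the rest of this section, Assumption \ref{a1} holds and the payoffs are bounded by $1$ in absolute value. We fix a player $i$ and write $U=U^i$. A strategy for $K\setminus K_i$ is called a \emph{threat}.

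Suppose that $\pi$ is a threat and that $\phi:[0,\infty]^{K_i}\times\Omega\to[0,\infty]^{K_i}$ satisfies (S1) and $d(\phi(x),\phi(x'))\ge d(x,x')$. Then $\pi\circ\phi$ is a threat: (S2) is clear, and (S1) follows from $\pi(\phi(x))|_s=\pi(\phi(x)|_s)|_s$.

Define the concatenation of two vectors at time $s$ by
\[
(t\otimes_st')_k=\begin{cases}t_k,&\text{if }t_k\le s,\\ t'_k,&\text{if }t_k\wedge t'_k>s,\\ \infty,&\text{otherwise.}\end{cases}
\]
It agrees with $t$ up to and including time $s$, and it equals $t'$ if $t'|_s=t|_s$. Concatenating a vector of stopping times with another such vector, or with a strategy, at a stopping time gives a vector of stopping times, or a strategy, respectively.

For $\sigma\in\cT^K$ and $T\in\cT$, let $\cR(\sigma,T)=\{\rho\in\cT^{K_i}:\rho|_T=\sigma^i|_T\}$, and put
\[
J(\pi;\sigma,T)=\esssup_{\rho\in\cR(\sigma,T)}\E_T\big[U\big(\rho,\sigma^{-i}\otimes_T\pi(\rho)\big)\big],\qquad
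V(\sigma,T)=\essinf_{\pi}J(\pi;\sigma,T),
\]
where $\pi$ ranges over all threats. Thus $V(\sigma,T)$ is the level to which the others can hold player $i$ when $\sigma$ has been played up to and including time $T$.

\begin{lemma}\label{local}
\begin{itemize}
\item[(i)] On $\{T=T',\ \sigma|_T=\sigma'|_T\}$ we have $J(\pi;\sigma,T)=J(\pi;\sigma',T')$ and $V(\sigma,T)=V(\sigma',T')$. On $\{T=\infty\}$ we have $V(\sigma,T)=U(\sigma)$.
\item[(ii)] The family defining $J(\pi;\sigma,T)$ is directed upwards.
\item[(iii)] For $\delta>0$, there is a threat $\pi$ such that $\pi(x)|_T=\sigma^{-i}|_T$ for all $x$, and $J(\pi;\sigma,T)\le V(\sigma,T)+\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
The first event in (i) belongs to $\cF_T\cap\cF_{T'}$, and $\E_T$ and $\E_{T'}$ agree on it. On this event, any $\rho\in\cR(\sigma,T)$ coincides with $(\sigma')^i\otimes_{T'}\rho\in\cR(\sigma',T')$. By symmetry, the first assertion follows. The second is immediate.

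Elements of $\cR(\sigma,T)$ agree up to time $T$, so they can be pasted along $\cF_T$-measurable partitions. This gives (ii). For (iii), choose threats $\pi_j$ with $\inf_jJ(\pi_j;\sigma,T)=V(\sigma,T)$. The threats $\sigma^{-i}\otimes_T\pi_j$ can be pasted in the same way. Use the first $j$ for which $J(\pi_j;\sigma,T)\le V(\sigma,T)+\delta$.
\end{proof}

We refer to (i) as \emph{locality}, and call a threat as in (iii) \emph{$\delta$-optimal at $(\sigma,T)$}.

A uniformly bounded family $(f(\lambda))_{\lambda\in\cT_T}$ is \emph{admissible} if $f(\lambda)$ is $\cF_\lambda$-measurable and $f(\lambda)=f(\lambda')$ on $\{\lambda=\lambda'\}$. A \emph{modulus} is a bounded measurable map $w:[0,\infty]\times\Omega\to[0,\infty)$ that is nondecreasing and right continuous in its first variable, with $w(0)=0$. We set $\lambda-T=0$ on $\{T=\infty\}$. The \emph{restriction} of $\lambda$ to $B\in\cF_\lambda$ is the stopping time equal to $\lambda$ on $B$ and to $\infty$ elsewhere.

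\begin{lemma}\label{germ}
Let $f$ be admissible, let $\xi$ be bounded and $\cF_T$-measurable, and let $w$ be a modulus. Suppose that, for all $\lambda\in\cT_T$,
\[
\E_T[f(\lambda)]\le\xi+\E_T[w(\lambda-T)]\quad\text{on }\{T<\infty\}.
\]
Then for $\delta>0$ there is $T'\in\cT_{T+}$ such that $f(\lambda)\le\xi+\delta$ on $\{\lambda<T'\}$, for all $\lambda\in\cT_T$.
\end{lemma}

\begin{proof}
Consider the times $\lambda\in\cT_T$ with $f(\lambda)>\xi+\delta$ on $\{\lambda<\infty\}$. This family contains $\infty$ and is stable under minima. Its essential infimum $T'$ is therefore the limit of a decreasing sequence $(\lambda_j)$ of its members, and is a stopping time. For any $\lambda\in\cT_T$, the restriction of $\lambda$ to $\{f(\lambda)>\xi+\delta\}$ is in the family. So $\lambda\ge T'$ on that event.

It remains to show that $B=\{T'=T<\infty\}\in\cF_T$ is null. Fatou's lemma, the hypothesis and dominated convergence give
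\[
\E[(\xi+\delta)1_B]\le\liminf_j\E[f(\lambda_j)1_B]\le\E[\xi1_B].\qedhere
\]
\end{proof}

\begin{lemma}\label{shift}
For $\sigma\in\cT^K$ and $T\in\cT$, there is a modulus $w$ with the following property on $\{T<\infty\}$. Let $t|_{T-}=\sigma|_{T-}$. Let $\tilde t$ be obtained from $t$ by delaying some coordinates in $K_i$ that equal $T$, each by at most $r$. Then
\begin{itemize}
\item[(i)] $U(\tilde t)\le U(t)+w(r)$ if $|K_i|\ge2$;
\item[(ii)] $U(\tilde t)\ge U(t)-w(r)$ if some coordinate of $\tilde t$ still equals $T$.
\end{itemize}
\end{lemma}

\begin{proof}
Delay the coordinates one at a time. For fixed $\omega$, each intermediate play $t'$ satisfies $t'|_{T-}=\sigma|_{T-}$, so there are only finitely many possibilities for $t'|_T$. By (c), the largest possible gain in one step in case (i) tends to $0$ as $r\downarrow0$. By (b), so does the largest possible loss in one step in case (ii). These suprema are measurable in $\omega$ by the projection theorem. Multiply the larger one by $n$, take right limits in $r$, and set $w(\infty)=2n$.
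\end{proof}

For $S\subset K$, let $\sigma[S,\lambda]$ be the vector obtained from $\sigma$ by replacing $\sigma_k$ with $\sigma_k\wedge\lambda$ for $k\in S$. The next lemma says that a threat designed for a stop at $T$ can be reused for stops shortly after $T$.

\begin{lemma}\label{persist}
Let $\sigma=\sigma|_T$, $S\subset K_i$ and $\delta>0$. There are a threat $\pi$ and $T'\in\cT_{T+}$ such that, for all $\lambda\in\cT_T$,
\[
J(\pi;\sigma[S,\lambda],\lambda)\le V(\sigma[S,T],T)+\delta\quad\text{on }\{\lambda<T'\}.
\]
\end{lemma}

\begin{proof}
Let $\pi_0$ be $\delta/2$-optimal at $(\sigma[S,T],T)$. Put $\phi(x)_k=\sigma_k\wedge T$ for $k\in S$ and $\phi(x)_k=x_k$ otherwise, and let $\pi=\pi_0\circ\phi$. Let $\kappa$ be the least coordinate of $\pi(\sigma^i)$ that exceeds $T$, or $\infty$ if there is none. We argue on $\{T<\infty\}$, where $\kappa>T$.

Take $\lambda\in\cT_T$ and $\rho\in\cR(\sigma[S,\lambda],\lambda)$. Then $\phi(\rho)|_\lambda=\sigma[S,T]^i=\phi(\sigma^i)$. Hence $\phi(\rho)\in\cR(\sigma[S,T],T)$ and $\pi(\rho)|_\lambda=\pi(\sigma^i)|_\lambda$. On $\{\lambda<\kappa\}$ the last vector is $\sigma^{-i}$, so $\sigma^{-i}\otimes_\lambda\pi(\rho)=\pi(\rho)$ there.

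The vector $\rho$ arises from $\phi(\rho)$ by delaying some coordinates from $T$ to $\lambda$. Therefore
\[
U(\rho,\pi(\rho))\le U\big(\phi(\rho),\pi_0(\phi(\rho))\big)+w(\lambda-T)
\]
for a modulus $w$ that does not depend on $\rho$ or $\lambda$. If $|K_i|\ge2$, this is Lemma \ref{shift}(i). If $|K_i|=1$, then at each $\omega$ either $\rho=\phi(\rho)$, or $\rho=\lambda$ and $\phi(\rho)=T$. By (a), we may then take for $w$ the right continuous version of
\[
r\mapsto\sup_{0\le h\le r}\big[U(T+h,\pi_0(T))-U(T,\pi_0(T))\big].
\]

Add $2\cdot1_{\{T<\infty,\ r\ge\kappa-T\}}$ to $w(r)$ to account for the event $\{\lambda\ge\kappa\}$. Taking conditional expectations and using Lemma \ref{local}(ii), we get
\[
\E_T\big[J(\pi;\sigma[S,\lambda],\lambda)\big]\le V(\sigma[S,T],T)+\delta/2+\E_T[w(\lambda-T)].
\]
Now apply Lemma \ref{germ} with $\delta/2$.
\end{proof}

We next combine countably many of these threats into one. The extraction of a countable subfamily in Part 1 below is in the spirit of \cite{Del}.

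\begin{proposition}\label{punish}
Let $\sigma\in\cT^K$, $\tau\in\cT$ and $\delta>0$, and put $D(x)=d(x,\sigma^i)\wedge\tau$. There is a threat $\pi$ such that $\pi(x)|_{D(x)}=\sigma^{-i}|_{D(x)}$ for all $x$, and
\begin{equation}\label{e:punish}
\E_{D(\rho)}[U(\rho,\pi(\rho))]\le V\big((\rho,\sigma^{-i}),D(\rho)\big)+2\delta,\qquad\rho\in\cT^{K_i}.
\end{equation}
Consequently, for every stopping time $T\le\tau$,
\begin{equation}\label{dpp}
V(\sigma,T)\le\esssup_{\rho\in\cR(\sigma,T)}\E_T\big[V\big((\rho,\sigma^{-i}),\,d(\rho,\sigma^i)\wedge\tau\big)\big].
\end{equation}
\end{proposition}

\begin{proof}
Let $C\subset[-1,1]$ be a finite set that meets $[v,v+\delta]$ for every $v\in[-1,1]$. For $S\subset K_i$ and $\lambda\in\cT$, put
\[
\sigma\langle S,\lambda\rangle=\big((\sigma|_{\lambda-})[S,\lambda]^i,\ \sigma^{-i}\big)\in\cT^K.
\]
In this play, player $i$ follows $\sigma$ strictly before $\lambda$, and exercises her remaining rights in $S$ at $\lambda$.

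\textbf{Part 1}: a countable family of threats. Fix $S$. A \emph{certificate} consists of an optional set $\Gamma\subset[0,\infty)\times\Omega$, a threat $\pi$ and a level $c\in C$ such that, for all $\lambda\in\cT$,
\[
J(\pi;\sigma\langle S,\lambda\rangle,\lambda)\le c+\delta\quad\text{on }\{\lambda\in\Gamma\}.
\]
Here $\{\lambda\in\Gamma\}=\{\omega:(\lambda(\omega),\omega)\in\Gamma\}$. We claim that there is a sequence of certificates $(\Gamma_j,\pi_j,c_j)$ such that, for every $T\in\cT$, almost surely on $\{T<\infty\}$,
\begin{equation}\label{cover}
T\in\Gamma_j\ \text{ and }\ c_j\le V(\sigma\langle S,T\rangle,T)+\delta\quad\text{for some }j.
\end{equation}
Fix $c\in C$, and let $B_T=\{T<\infty,\ V(\sigma\langle S,T\rangle,T)\le c\}$. It suffices to find countably many certificates of level $c$ whose sets, for every $T$, cover $T$ almost surely on $B_T$.

For $T=\sigma_k$, the graph of $T$ over $B_T$ and a $\delta$-optimal threat at $(\sigma\langle S,T\rangle,T)$ form a certificate. By locality, these $n$ certificates cover an arbitrary $T$ on $B_T\setminus B'_T$, where
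\[
B'_T=B_T\cap\{T\ne\sigma_k\text{ for all }k\in K\}.
\]

For arbitrary $T$, Lemma \ref{persist} applied to $\sigma|_T$ gives a threat $\pi_T$ and a time $T'\in\cT_{T+}$. Decrease $T'$ so that no coordinate of $\sigma$ lies in $(T,T')$. On $B'_T\cap\{T\le\lambda<T'\}$ we then have $\sigma\langle S,\lambda\rangle|_\lambda=(\sigma|_T)[S,\lambda]$. By locality, $\pi_T$ and
\[
\Gamma_T=\{(s,\omega):\ \omega\in B'_T,\ T(\omega)\le s<T'(\omega)\}
\]
form a certificate of level $c$.

For rational $q>0$, let $g^q_T=T$ on $B'_T\cap\{T<q<T'\}$ and $g^q_T=\infty$ elsewhere. Put $g^q=\essinf_{T\in\cT}g^q_T$. Choose a countable set $\mathcal D_q\subset\cT$ that realizes both this essential infimum and $\esssup_{T\in\cT}1_{\{g^q_T=g^q\}}$.

For any $T$, almost surely there is $T_1\in\mathcal D_q$ with $g^q_{T_1}\le g^q_T$. This follows from the first property of $\mathcal D_q$ on $\{g^q_T>g^q\}$, and from the second on $\{g^q_T=g^q\}$. If $g^q_T<\infty$, then $\omega\in B'_{T_1}$ and $T_1\le T<q<T_1'$, so $T\in\Gamma_{T_1}$. On $B'_T$, some $g^q_T$ is finite. The certificates indexed by $\bigcup_q\mathcal D_q$ therefore complete the cover, and the claim follows.

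\textbf{Part 2}: the threat. Write $(\Gamma^S_j,\pi^S_j,c^S_j)$ for the sequence just found. Let $j(S,s,\omega)$ be the first index that minimizes $c^S_j$ subject to $(s,\omega)\in\Gamma^S_j$, or $1$ if there is no such index. For each $S$, this is an optional process.

If $D(x)=\infty$, put $\pi(x)=\sigma^{-i}$. Otherwise put
\[
\pi(x)=\sigma^{-i}\otimes_{D(x)}\pi^S_j(x),\quad\text{where }S=\{k\in K_i:x_k=D(x)\},\ \ j=j(S,D(x),\omega).
\]
On $\{D(x)\ge s\}$ we have $\pi(x)|_s=\sigma^{-i}|_s$. The complement of this set is $\cB\otimes\cF_s$-measurable, and so are $D(x)$, $S$ and $j$ on it. This proves (S1).

For (S2), let $s=d(x,x')<\infty$. If $D(x)<s$, then $x$ and $x'$ have the same $D$, $S$ and $j$, and we use (S2) for $\pi^S_j$. Otherwise $D(x),D(x')\ge s$, and $\pi(x)|_s=\sigma^{-i}|_s=\pi(x')|_s$.

\textbf{Part 3}: the estimates. For $\rho\in\cT^{K_i}$, $D=D(\rho)$ is a stopping time. The event on which $D<\infty$ and a given pair $(S,j)$ is selected lies in $\cF_D$. On it, $(\rho,\sigma^{-i})|_D=\sigma\langle S,D\rangle|_D$. Locality and \eqref{cover} give, on this event,
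\[
\E_D[U(\rho,\pi(\rho))]\le J(\pi^S_j;\sigma\langle S,D\rangle,D)\le c^S_j+\delta\le V((\rho,\sigma^{-i}),D)+2\delta.
\]
On $\{D=\infty\}$ we have $(\rho,\pi(\rho))=\sigma$. This proves \eqref{e:punish}.

If $T\le\tau$ and $\rho\in\cR(\sigma,T)$, then $D\ge T$, so $\sigma^{-i}\otimes_T\pi(\rho)=\pi(\rho)$. Condition \eqref{e:punish} on $\cF_T$, take the essential supremum over $\rho$, and let $\delta\downarrow0$. This gives \eqref{dpp}.
\end{proof}

The value to player $i$ of exercising further rights at time $\lambda$ is
\[
X(\sigma,\lambda)=\max\big\{V(\sigma[S,\lambda],\lambda):\ \emptyset\ne S\subset K_i,\ \sigma_k>\lambda\text{ for all }k\in S\big\}.
\]
The maximum is taken for each $\omega$, with $\max\emptyset=-3$. Locality holds for $X$ as well. It also gives
\begin{equation}\label{move}
V((\rho,\sigma^{-i}),\lambda)\ \begin{cases}=V(\sigma,\lambda)&\text{on }\{\lambda<d(\rho,\sigma^i)\},\\ \le X(\sigma,\lambda)&\text{on }\{\lambda=d(\rho,\sigma^i)<\infty,\ \sigma_k\ne\lambda\text{ for all }k\in K_i\}.\end{cases}
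\end{equation}
If $\sigma=\sigma|_T$ and $\delta>0$, then Lemma \ref{persist}, applied to each $S$, yields $T'\in\cT_{T+}$ such that
\begin{equation}\label{usc}
X(\sigma,\lambda)\le X(\sigma,T)+\delta\quad\text{on }\{\lambda<T'\},\qquad\lambda\in\cT_T.
\end{equation}

The next lemma shows that a player does not gain by joining a stop. It also shows that she can secure almost the value of joining, even if an opponent moves immediately afterwards.

\begin{lemma}\label{tie}
Let $\sigma=\sigma|_T$, and suppose that some coordinate of $\sigma$ equals $T$ on $\{T<\infty\}$. Then $X(\sigma,T)\le V(\sigma,T)$. Moreover, for $\delta>0$ there is $T'\in\cT_{T+}$ such that, for all $Q\subset K\setminus K_i$ and $\lambda\in\cT_{T+}$,
\begin{equation}\label{e:tie}
X(\sigma,T)\le V(\sigma[Q,\lambda],\lambda)+\delta\quad\text{on }\{\lambda<T'\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $Q$. For $\lambda\in\cT_T$, let $\zeta(\lambda)\in\cT^K$ equal $\sigma[Q,\lambda]$ on $\{\lambda>T\}$ and $\sigma$ on $\{\lambda=T\}$. With $w$ from Lemma \ref{shift}, we show that
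\begin{equation}\label{e:tie2}
X(\sigma,T)\le\E_T[V(\zeta(\lambda),\lambda)]+2\E_T[w(\lambda-T)].
\end{equation}
The first assertion is the case $\lambda=T$. The second follows by applying Lemma \ref{germ} to $-V(\zeta(\lambda),\lambda)$ for each of the finitely many $Q$.

Let $r>0$, and let $\pi_0$ be $r$-optimal at $(\zeta(\lambda),\lambda)$. For $k\in K_i$, put $\psi(x)_k=\sigma_k$ if $\sigma_k\le T$, and $\psi(x)_k=x_k\vee(\lambda+r)$ otherwise. Then $\pi=\pi_0\circ\psi$ is a threat, and $\pi(x)|_T=\sigma^{-i}$.

Take a nonempty $S\subset K_i$ and $\rho\in\cR(\sigma[S,T],T)$, and put $y=\pi(\rho)$. Note that $\psi(\rho)\in\cR(\zeta(\lambda),\lambda)$. We argue on the event $B=\{\sigma_k>T\text{ for all }k\in S\}\in\cF_T$. Let $\tilde\rho$ be obtained from $\rho$ by moving its coordinates in $(T,\lambda+r)$ back to $T$. Then, pathwise,
\[
U(\rho,y)\le U(\tilde\rho,y)+w(\lambda+r-T)\le U(\psi(\rho),y)+2w(\lambda+r-T).
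\]
The first inequality is Lemma \ref{shift}(i) if $|K_i|\ge2$. If $|K_i|=1$, it holds because $\tilde\rho=\rho=T$ on $B$. The second is Lemma \ref{shift}(ii): the vector $\psi(\rho)$ arises from $\tilde\rho$ by delays from $T$ to $\lambda+r$, and the stop that $\sigma$ makes at $T$ stays in place.

Since $y=\pi_0(\psi(\rho))$, it follows that on $B$
\[
V(\sigma[S,T],T)\le\E_T[V(\zeta(\lambda),\lambda)]+r+2\E_T[w(\lambda+r-T)].
\]
Letting $r\downarrow0$ and maximizing over $S$ proves \eqref{e:tie2}.
\end{proof}

Let $\eps\in(0,1)$ and $\sigma=\sigma|_T$. We call $\lambda\in\cT_T$ \emph{acceptable} for player $i$ if
\[
V(\sigma,\lambda)\le X(\sigma,\lambda)+\eps\quad\text{on }\{\lambda<\infty\}.
\]

\begin{lemma}\label{accept}
The set of acceptable times contains $\infty$, and is stable under finite minima and under limits of decreasing sequences.
\end{lemma}

\begin{proof}
Stability under minima follows from locality. Let acceptable times $\lambda_j$ decrease to $\mu$. Given $\delta>0$, take $T'\in\cT_{\mu+}$ from \eqref{usc} with $T=\mu$. For $\rho\in\cR(\sigma,\mu)$, let $D=d(\rho,\sigma^i)\wedge\lambda_j$.

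On $\{\lambda_j<T'\}$ we have $d(\rho,\sigma^i)>\mu$, and $\sigma$ has no stop after $\mu$. So \eqref{move}, the acceptability of $\lambda_j$ and \eqref{usc} give, on this event,
\[
V((\rho,\sigma^{-i}),D)\le X(\sigma,D)+\eps\le X(\sigma,\mu)+\eps+\delta.
\]
Elsewhere the left side is at most $1\le X(\sigma,\mu)+4$. By \eqref{dpp},
\[
V(\sigma,\mu)\le X(\sigma,\mu)+\eps+\delta+4\,\PP(\lambda_j\ge T'\,|\,\cF_\mu).
\]
On $\{\mu<\infty\}$, the last term tends to $0$ as $j\to\infty$. Now let $\delta\downarrow0$.
\end{proof}

\section{Proof of Theorem \ref{t1}}

Until the last part of the proof, we assume that $|U^i|\le1$ for all $i$, and we fix $\eps\in(0,1)$. We write $V^i$, $X^i$ and $\cR^i$ for the objects of Section 3 associated with player $i$.

The equilibrium play is built one stop at a time. Each round starts from a pair $(\sigma,T)$ with $\sigma=\sigma|_T$, and comes with a set $\cS$ of permitted times. There are two types of round.
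\begin{itemize}
\item[(I)] $\sigma=(\infty,\dots,\infty)$, and $\cS=\cT_T$.
\item[(II)] Some coordinate of $\sigma$ equals $T$ on $\{T<\infty\}$, and $\cS=\cT_{T+}$.
\end{itemize}

\begin{proposition}\label{round}
In a round of either type, there are $\tau\in\cS$ and $\bar\sigma\in\cT^K$ with the following properties. On $\{\tau=\infty\}$, $\bar\sigma=\sigma$. On $\{\tau<\infty\}$, $\bar\sigma$ arises from $\sigma$ by letting one player exercise a nonempty set of unused rights at $\tau$. Finally,
\begin{equation}\label{e:round}
\E_T\big[V^i((\rho,\bar\sigma^{-i}),D)\big]\le\E_T\big[V^i(\bar\sigma,\tau)\big]+5\eps
\end{equation}
for every $i$ and every $\rho\in\cT^{K_i}$ such that $D=d(\rho,\bar\sigma^i)\wedge\tau$ belongs to $\cS$.
\end{proposition}

\begin{proof}
Let $\mu^i$ be the essential infimum of the times in $\cS$ that are acceptable for player $i$. By Lemma \ref{accept}, it is the limit of a decreasing sequence $(\lambda^i_j)_j$ of such times, and it is itself acceptable. In type (II) it may fail to lie in $\cS$. Put $A_i=\{\mu^i=T<\infty\}$ in type (II), and $A_i=\emptyset$ in type (I). Then $A_i\in\cF_T$.

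In type (II), choose $T'\in\cT_{T+}$ so that \eqref{usc} and \eqref{e:tie} hold with $\delta=\eps$ for all the players. On $A_i$, let $\nu^i=\lambda^i_j$ for the first $j$ such that $\PP(\lambda^i_j\ge T'\,|\,\cF_T)\le\eps$. Such an index exists, because $\lambda^i_j\downarrow T<T'$ on $A_i$. Off $A_i$, let $\nu^i=\mu^i$. Then $\nu^i\in\cS$, and $\nu^i$ is acceptable for player $i$ by locality.

Let $\tau=\min_i\nu^i$. On $\{\tau<\infty\}$, let $p$ be the first player with $\nu^p=\tau$. Acceptability gives $X^p(\sigma,\tau)\ge-1-\eps>-3$, so she has an unused right. Let $S$ be the first set, in a fixed order, that attains $X^p(\sigma,\tau)$, and put $\bar\sigma=\sigma[S,\tau]$. Since $p$ and $S$ are $\cF_\tau$-measurable, $\bar\sigma\in\cT^K$.

Fix $i$, drop it from $V^i$ and $X^i$, and put $G=V(\bar\sigma,\tau)$. By construction,
\begin{equation}\label{mover}
X(\sigma,\tau)=G\quad\text{and}\quad V(\sigma,\tau)\le G+\eps\qquad\text{on }\{\tau<\infty,\ p=i\}.
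\end{equation}
For $\lambda\in\cS$ with $\lambda\le\tau$, define
\[
Y(\lambda)=X(\sigma,\lambda)1_{\{\lambda<\tau\}}+(G+\eps)1_{\{\lambda=\tau\}},\qquad
Z(\lambda)=\esssup_{\lambda'\in\cT,\ \lambda\le\lambda'\le\tau}\E_\lambda[Y(\lambda')].
\]

\textbf{Part 1}. We show that, for $\rho$ and $D$ as in the statement,
\begin{equation}\label{reward}
V((\rho,\bar\sigma^{-i}),D)\le Y(D).
\end{equation}
Since $D\in\cS$, no finite coordinate of $\sigma$ equals $D$. On $\{D<\tau\}$, the bound follows from \eqref{move} and $\bar\sigma|_D=\sigma$. On $\{D=\tau=\infty\}$, the left side is $G$.

On $\{D=\tau<\infty,\ p=i\}$, we apply \eqref{move} to $\sigma$. The left side is at most $X(\sigma,\tau)\vee V(\sigma,\tau)$, which is at most $G+\eps$ by \eqref{mover}.

On $\{D=\tau<\infty,\ p\ne i\}$, we apply \eqref{move} to $\bar\sigma$. The left side is at most $X(\bar\sigma,\tau)\vee G$, which equals $G$ by Lemma \ref{tie} for $(\bar\sigma,\tau)$.

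\textbf{Part 2}. We prove \eqref{e:round} off $A_i$. Let $\lambda\in\cS$ with $\lambda\le\tau$. By \eqref{dpp} and \eqref{reward}, $V(\bar\sigma,\lambda)\le Z(\lambda)$. Hence $V(\sigma,\lambda)\le Z(\lambda)$ on $\{\lambda<\tau\}$.

The restriction of $\lambda$ to $\{V(\sigma,\lambda)\le X(\sigma,\lambda)+\eps\}$ is acceptable and lies in $\cS$, so it is at least $\mu^i$. Off $A_i$ we have $\tau\le\mu^i$. Thus $V(\sigma,\lambda)>X(\sigma,\lambda)+\eps$ on $\{\lambda<\tau\}\setminus A_i$, and
\begin{equation}\label{gap}
Z(\lambda)\ge Y(\lambda)+\eps1_{\{\lambda<\tau\}\setminus A_i}.
\end{equation}

The families defining $Z$ are directed upwards. Hence $\E[Z(\lambda)]=\sup_{\lambda\le\lambda'\le\tau}\E[Y(\lambda')]$, and there are stopping times $D\le\lambda_j\le\tau$ with $\E_D[Y(\lambda_j)]\uparrow Z(D)$. By \eqref{gap},
\[
\eps\,\PP(\{\lambda_j<\tau\}\setminus A_i)\le\E[Z(\lambda_j)]-\E[Y(\lambda_j)]\le\E[Z(D)]-\E[Y(\lambda_j)]\longrightarrow0.
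\]
So $Y(\lambda_j)\to G+\eps$ in $L^1$ off $A_i$. Consequently $Y(D)\le Z(D)=\E_D[G]+\eps$ off $A_i$. Together with \eqref{reward}, this gives \eqref{e:round} there.

\textbf{Part 3}. We prove \eqref{e:round} on $A_i$, so the round is of type (II). On $\{\tau<T'\}$, use \eqref{e:tie} with $\lambda=\tau$. Take $Q=S$ where $p\ne i$. Where $p=i$, take $Q=\emptyset$ and use \eqref{mover}. In both cases we get $X(\sigma,T)\le G+2\eps$. By \eqref{usc}, $Y(D)\le G+3\eps$ on $\{\tau<T'\}$.

We always have $Y(D)\le G+2$. On $A_i$ we have $\PP(\tau\ge T'\,|\,\cF_T)\le\eps$, because $\tau\le\nu^i$. Hence $\E_T[Y(D)]\le\E_T[G]+5\eps$ on $A_i$, and \eqref{reward} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
\textbf{Part 1}: the play. Start from $\sigma^{(0)}=(\infty,\dots,\infty)$ and $\theta_0=\theta$. For $m=0,\dots,n$, apply Proposition \ref{round} to $(\sigma^{(m)},\theta_m)$, and call the result $(\sigma^{(m+1)},\theta_{m+1})$. Round $0$ is of type (I), and the others are of type (II).

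Each finite $\theta_m$, $m\ge1$, uses up a right, so $\theta_{n+1}=\infty$. Put $\hat\sigma=\sigma^{(n+1)}$. Then $\hat\sigma|_{\theta_m}=\sigma^{(m)}$ for $m\ge1$, and no two players stop at the same finite time in $\hat\sigma$.

Let $v^i_m=V^i(\hat\sigma,\theta_m)$, so that $v^i_{n+1}=U^i(\hat\sigma)$. For $1\le m\le n$, every $\rho\in\cR^i(\hat\sigma,\theta_m)$ meets the condition $D\in\cS$ of round $m$. So \eqref{dpp} and \eqref{e:round} give $v^i_m\le\E_{\theta_m}[v^i_{m+1}]+5\eps$. Iterating, we obtain
\begin{equation}\label{rational}
v^i_m\le\E_{\theta_m}[U^i(\hat\sigma)]+5n\eps,\qquad1\le m\le n+1.
\end{equation}

\textbf{Part 2}: the strategies. For each player $p$, let $\pi^p$ be the threat against her given by Proposition \ref{punish} with $\sigma=\hat\sigma$, $\tau=\infty$ and $\delta=\eps/2$. Given $t^{-j}$, player $j$ selects the first $p\ne j$ that minimizes $d(t^p,\hat\sigma^p)$, and plays
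\[
\hat\alpha^j(t^{-j})=\big(\pi^p(t^p)_k\vee\theta\big)_{k\in K_j}.
\]
If the minimum is at least $s$, then $\hat\alpha^j(t^{-j})|_s=\hat\sigma^j|_s$. Otherwise $p$ is determined by $t^{-j}|_{s-}$ and $\hat\sigma|_{s-}$. As in Part 2 of the proof of Proposition \ref{punish}, this gives (S1) and (S2). So $\hat\alpha^j\in\T^j_\theta$. The maximum with $\theta$ has no effect when all coordinates of $t^{-j}$ are at least $\theta$. Since $\hat\sigma$ is a fixed point, it is the outcome of $\hat\alpha$.

Suppose that player $i$ deviates to $\beta\in\T^i_\theta$. Let $(\rho,y)$ be the fixed point of the pair $(\beta,\pi^i)$ given by Lemma \ref{outcome}. At each $\omega$, either $(\rho,y)=\hat\sigma$, or $d(y,\hat\sigma^{-i})>d(\rho,\hat\sigma^i)$. In the second case, every other player selects $p=i$. In both cases $(\rho,y)$ is a fixed point of $(\beta,\hat\alpha^{-i})$. Hence the outcome of the deviation is $(\rho,\pi^i(\rho))$.

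\textbf{Part 3}: the gain from a deviation. Let $\gamma=d(\rho,\hat\sigma^i)\in\cT_\theta$ and $H=V^i((\rho,\hat\sigma^{-i}),\gamma)$. By \eqref{e:punish},
\[
u^i(\beta,\hat\alpha^{-i})\le\E_\theta[H]+\eps.
\]
The events $B_0=\{\gamma\le\theta_1\}$ and $B_m=\{\theta_m<\gamma\le\theta_{m+1}\}$, $1\le m\le n$, partition $\Omega$, and $B_m\in\cF_{\theta_{m+1}}$.

In round $0$, apply \eqref{e:round} to $\rho$. In round $m\ge1$, apply it to $\hat\sigma^i\otimes_{\theta_m}\rho$, on the event $\{\gamma>\theta_m\}\in\cF_{\theta_m}$, where this vector equals $\rho$. The variable on the left of \eqref{e:round} is then $H$ on $B_m$, and $v^i_{m+1}$ on $\{\gamma>\theta_{m+1}\}$. Therefore
\[
\E_{\theta_m}\big[(H-v^i_{m+1})1_{B_m}\big]\le5\eps,\qquad0\le m\le n.
\]
Summing over $m$ and using \eqref{rational}, we get
\[
u^i(\beta,\hat\alpha^{-i})\le\sum_{m=0}^n\E_\theta\big[v^i_{m+1}1_{B_m}\big]+(5n+6)\eps\le u^i(\hat\alpha)+(10n+6)\eps.
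\]
As $\eps$ is arbitrary, rescaling proves the theorem for bounded payoffs.

\textbf{Part 4}: unbounded payoffs. For $l\in\mathbb N$, let $U^i_l=(U^i\wedge l)\vee(-l)$. An increment of $U^i_l$ lies between $0$ and the corresponding increment of $U^i$, so these payoffs satisfy Assumption \ref{a1}. Let $\hat\alpha_l$ be an $\eps$-Nash equilibrium for them, constructed as above. Put
\[
\eta_l=\sum_{i=1}^N\esssup_{\tau\in(\cT_\theta)^K}\E_\theta\big|U^i(\tau)-U^i_l(\tau)\big|.
\]
These families are directed upwards, so uniform integrability gives $\E[\eta_l]\to0$. Hence $\eta_l\downarrow0$.

Let $L$ be the first $l$ with $\eta_l\le\eps$, and let the players use $\hat\alpha_l$ on $\{L=l\}$. This defines strategies, since $L$ is $\cF_\theta$-measurable and nobody stops before $\theta$. Outcomes are determined separately for each $\omega$. So on $\{L=l\}$, the truncation changes the payoff of this profile, and of any unilateral deviation from it, by at most $\eps$. The profile is therefore a $3\eps$-Nash equilibrium.
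\end{proof}

\section{Proof of Theorem \ref{t2}}

All deviations below are to constant strategies. If two profiles differ only in the strategy of player $i$ and have outcomes $t\ne\tilde t$, then (S2) gives
\begin{equation}\label{react}
d(t^{-i},\tilde t^{-i})>d(t,\tilde t)=d(t^i,\tilde t^i).
\end{equation}
Let $\Lambda(u)=\min(u,1/u)$ for $0<u<\infty$, and $\Lambda(0)=0$.

\begin{proof}[Proof of Theorem \ref{t2}(i)]
Choose three rights, with owners $A$, $B$, $C$, such that $B\ne A$ and $B\ne C$. This is possible because we allow $A=C$. Denote their exercise times by $a$, $b$, $c$. Put $x=a\wedge1$, $y=b\wedge1$ and
\[
g=\Lambda\big(c\,|x-y|/2\big)\ \text{ if }c<\infty,\qquad g=0\ \text{ if }c=\infty.
\]
Attach to the three rights the terms
\[
f_a=|x-y|-y,\qquad f_b=-g,\qquad f_c=g-4(2-c)^+,
\]
and attach $0$ to every other right. Each player receives the sum of the terms attached to her rights. These payoffs are bounded and have the stated continuity properties.

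Suppose that an $\eps$-Nash equilibrium exists for some $\eps<1/2$, and let $a,b,c$ refer to its outcome.

\textbf{Case 1}: $c\le1$. Player $C$ receives at most $-2$. She obtains $0$ by choosing $c=\infty$, together with $a=0$ if $A=C$. This is a contradiction.

\textbf{Case 2}: $c>1$ and $x\ne y$. Player $C$ can replace $c$ by $2/|x-y|\ge2$ and keep her other times. By \eqref{react}, $x$ and $y$ do not change, and $f_c$ becomes $1$. So in the equilibrium $g\ge f_c\ge1-\eps>1/2$.

Let $a_0$ be the time at which the first right is exercised when $B$ never exercises anything. Let $B$ choose $b=a_0$ and exercise nothing else. By \eqref{react}, the first right is still exercised at $a_0$, so $g$ becomes $0$. Player $B$ gains more than $1/2$, a contradiction.

\textbf{Case 3}: $c>1$ and $x=y=s$. Player $A$ receives at most $-s$. In the following two deviations she changes $a$, chooses $c=\infty$ if $A=C$, and keeps her other times. With $a=0$ she obtains $0$, a gain of at least $s$. So $s<1/2$, and $a=b=s$. With $a=\infty$, we still have $b=s$ by \eqref{react}, and she obtains $1-2s$. This is a gain of at least $1-s>1/2$, a contradiction.
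\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(ii)]
\textbf{Without (b)}. The game above with $N=n=3$ satisfies (a), and (c) is void. Its payoffs are separately continuous, so only the uniformity in (b) fails.

\textbf{Without (a)}. Let $N=n=2$. Put $f(s)=\sin(1/s)$ for $0<s<\infty$, with $f(0)=f(\infty)=0$, and let
\begin{equation}\label{race}
U^i(t_1,t_2)=\big(3+(-1)^if(t_1\wedge t_2)\big)1_{\{t_i>0\}}.
\end{equation}
A delay at a tie never lowers one's payoff, so (b) holds, and (c) is void.

Each player secures at least $2$ by stopping at time $1$. Hence $t_1,t_2>0$ in the outcome of any $\eps$-Nash equilibrium with $\eps<1/2$. Player $i$ can deviate to a time $s\in(0,t_1\wedge t_2)$ with $(-1)^if(s)=1$. By \eqref{react}, the opponent still stops after $s$, so player $i$ obtains $4$. The equilibrium payoffs sum to $6$, so one of the players gains at least $1$. This is a contradiction.

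\textbf{Without (c)}. Give each of the two players a second right, with exercise time $c_i$. In \eqref{race}, replace $1_{\{t_i>0\}}$ by $\Lambda(c_i(t_i\wedge1))$, read as $0$ if $c_i=\infty$.

Then $U^i$ is continuous in each of $t_i$ and $c_i$, so (a) holds. For (b), note first that $U^i$ is $4$-Lipschitz in $c_i$. At $t_i=0$ it takes its minimal value $0$. At $t_i>0$ it is right continuous in $t_i$ uniformly in the other coordinates, because $f$ is continuous at $t_i$ and $|\Lambda(cu)-\Lambda(cu')|\le|\log(u'/u)|$. So (b) holds.

The choice $t_i=c_i=1$ secures at least $2$. Hence all four times are positive in the outcome of any $\eps$-Nash equilibrium with $\eps<1/2$. Take $s\in(0,1)$ below all four, with $(-1)^if(s)=1$. By \eqref{react}, the deviation $(t_i,c_i)=(s,1/s)$ gives player $i$ the payoff $4$. The equilibrium payoffs sum to at most $6$, which is again a contradiction.
\end{proof}

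\end{document}
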